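# The Estimation-Regret Frontier Under Unknown Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online experiment on a network must keep its regret low while estimating the effects of assignments that it would rather not play. We determine the best compromise when the network is sparse and unknown. Consider $N$ units, $K$ arms, $T$ rounds and an unknown graph of maximum degree $d$. Under a regret budget $R$, the squared minimax error for contrasts among all $K^N$ assignments is
$$\tilde\Theta\Big(\frac1T+\frac1{N^{1/(d+1)}R}\Big).$$
This holds for fixed $K,d$ and every budget from four times the minimax regret up to $T$. In particular, the trade-off disappears once $N\ge T^{(d+1)/2}$: one design is then minimax optimal for both objectives, up to logarithms. The optimal design explores ever smaller random subsets of units for ever longer periods. The lower bound holds for all adaptive policies. We also find the worst-case frontier for $M$ target assignments, and show that its linear growth in $M$ stops at a polynomial threshold.

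## 1 Introduction

Under network interference, the treatment of one unit changes the outcomes of others. An experiment with many rounds then has two objectives. Its participants need small *cumulative regret*. Its analysts need accurate estimates of the *average treatment effect* (ATE) between assignments, including poor ones.

Zhang and Wang (2024) brought this bi-objective problem to networks. They compress the $K^N$ assignments into $M\le T$ exposure super arms and obtain the Pareto frontier $e\sqrt R\approx\sqrt M$ between the error $e$ and the regret $R$. When each exposure super arm is a single assignment and $N$ is tracked, their rate is $e^2\approx M/(NR)$. A two-stage design attains it by exploring uniformly and then minimizing regret. They leave unknown networks as a direction for future work.

Their analysis treats the super arms as unrelated. Real networks are often sparse, so that super arms share most of their structure, but the experimenter seldom knows which edges carry spillovers. Spillovers too weak to detect can still add up to a large error. What, then, is the price of estimation on such a network? Our contributions are as follows.

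- **The frontier.** If outcomes have interactions of order at most $\beta$, the frontier over all $K^N$ super arms is $e^2=\tilde\Theta(1/T+1/(N^{1/\beta}R))$. Unrestricted outcomes on a graph of degree $d$ have $\beta=d+1$. Large networks therefore have no trade-off.
- **The role of the arm space.** For the worst set of $M$ super arms, the frontier is the smaller of this quantity and $M/(NR)$.
- **An optimal design.** Our algorithm `NEST` can be added to any regret minimizer. At equal regret, it improves on the squared error of uniform two-stage designs by a factor of $N^{1/\beta}\wedge(T/R)$, up to logarithms.

Section 2 reviews the literature and Section 3 sets up the problem. Section 4 gives the lower bound and the frontier. Section 5 presents the algorithm, Section 6 treats adversarial shocks and dependent noise, and Section 7 concludes. The appendices contain the proofs.

## 2 Related Work

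Two lines of research meet here. The first is the estimation-regret trade-off, which Simchi-Levi and Wang (2023) formalized for a single unit. Zhang and Wang (2024) extended it to networks, and Wang et al. (2025) to design-based outcomes. Both need at least as many rounds as super arms. Xie et al. (2026) treat combinatorial bandits, where the composition of each super arm is known.

The second is bandits with sparse interference. Jamshidi et al. (2025) give regret bounds for known graphs. For unknown graphs, Agarwal et al. (2024) and Wang et al. (2026) obtain $T^{2/3}$ regret from uniform exploration and sparse regression. Our use of sparse Fourier expansions follows Agarwal et al. Gleich et al. (2026) recover the graph under a minimum signal strength and evaluate the resulting effect estimates empirically. None of these papers gives an estimation-regret frontier.

We also use ideas from elsewhere. The low-order interaction model is that of Cortez-Rodriguez et al. (2023), and our measure of overlap is that of Sävje et al. (2021). The closest design is the two-stage rollout of Cortez-Rodriguez et al. (2024), which concentrates treatment on one random subset and accepts a bias. Our telescoping estimator follows multilevel Monte Carlo (Giles, 2008). Our hard instances resemble the hidden hypermatching problem of communication complexity (Gavinsky et al., 2007; Verbin and Yu, 2011), where the threshold $N^{1-1/\beta}$ also appears. We use no theorem from that literature.

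## 3 Framework

**MAB under network interference.** The units are $\mathcal U=[N]$ and the arms are $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$. In round $t\in[T]$, a policy $\pi$ chooses a super arm $A_t\in\mathcal K^{\mathcal U}$ and observes
$$r_{i,t}=Y_i(A_t)+\eta_{i,t},\qquad i\in\mathcal U.$$
The potential outcomes $Y_i$ take values in $[0,1]$. The noises are independent, centered and 1-sub-Gaussian. An instance $\nu$ specifies the outcomes and the noise law. The history $\mathcal H_T$ consists of the super arms, the rewards and the policy's random seed. Write $\bar Y=\frac1N\sum_iY_i$. The ATE between two super arms is $\Delta(A,A')=\bar Y(A)-\bar Y(A')$.

**Additional notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $\operatorname{avg}$ for a uniform average. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(NT)$ and constants that depend on the parameters declared fixed.

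### 3.1 Motivation: the value of knowing the network

Suppose $Y_i$ depends only on the treatments in a known set $\mathcal N_i$ of size at most $s$. Play $T_1$ uniformly random super arms. Estimate $Y_i(A)$ by the mean reward of $i$ over the rounds that agree with $A$ on $\mathcal N_i$, or by zero if there are none. Given the design, the errors are independent across units. The resulting estimate of $\bar Y(A)$ therefore has mean squared error at most
$$2K^s/(NT_1)+\exp(-T_1/K^s).\tag{1}$$
So a known network allows $e^2=O(1/(NR))$ for all super arms. One might hope to approach this rate in a long experiment by learning the network first. Theorem 1 shows that this is impossible at every horizon.

### 3.2 Setting: unknown sparse networks

**Definition 1.** Let $2\le\beta\le s$ and $4\le D\le N$. An instance belongs to $\mathcal E(s,D,\beta)$ if there are sets $\mathcal N_i\subseteq\mathcal U$ such that:

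1. $|\mathcal N_i|\le s$, and $Y_i$ depends only on the treatments in $\mathcal N_i$;
2. at most $DN$ ordered pairs $(i,i')$ have $\mathcal N_i\cap\mathcal N_{i'}\ne\emptyset$;
3. each $Y_i$ is a sum of functions of at most $\beta$ treatments.

The learner knows $s,D,\beta$, but not the sets $\mathcal N_i$. No minimum effect size is assumed. Condition 3 is no restriction when $\beta=s$.

The main example is the class $\mathcal E_{\rm graph}(d,\beta)$, in which the $\mathcal N_i$ are the closed neighborhoods of an undirected graph of maximum degree at most $d$. It satisfies the definition with $s=d+1$ and $D=(d+1)^2\wedge N$. We write $\mathcal E_0$ for the class under consideration.

### 3.3 Goal: estimation-regret trade-off

Fix a target set $\mathcal S\subseteq\mathcal K^{\mathcal U}$. Following Zhang and Wang (2024), define
$$\mathcal R_\nu(T,\pi)=T\max_{A\in\mathcal S}\bar Y(A)-\mathbb E\sum_{t\le T}\bar Y(A_t),\qquad e_\nu(T,\hat\Delta)=\max_{A,A'\in\mathcal S}\mathbb E\big|\hat\Delta(A,A')-\Delta(A,A')\big|.$$
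We allow the policy to play super arms outside $\mathcal S$. We describe the Pareto frontier by the least worst-case error under a regret budget:
$$e^*(R;\mathcal S)=\inf_{\pi,\hat\Delta}\Big\{\sup_{\nu\in\mathcal E_0}e_\nu(T,\hat\Delta):\ \sup_{\nu\in\mathcal E_0}\mathcal R_\nu(T,\pi)\le R\Big\}.$$

The case $\mathcal S=\mathcal K^{\mathcal U}$ serves every exposure mapping, clustering and sampling rule chosen independently of the data. Indeed, an ATE between exposure super arms is an average of values $\Delta(A,A')$, and the same average of the estimates has error at most $e_\nu$.

Let $R_T^*$ be the minimax regret over $\mathcal E_0$ when $\mathcal S=\mathcal K^{\mathcal U}$. Smaller budgets are infeasible. For fixed $K,s,D$, standard arguments give
$$c\sqrt T\le R_T^*\le\tilde O(T^{2/3})\tag{2}$$
(see Appendix C.3).

## 4 Pareto-optimality

The frontier is governed by
$$\Psi=\frac1T+\frac1{N^{1/\beta}R}.$$

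**Condition 1.** $N\ge2\beta$ and $1\le R\le T$.

**Theorem 1 (Lower bound).** *Assume Condition 1.*

*(i) Over either $\mathcal E(s,D,\beta)$ or $\mathcal E_{\rm graph}(d,\beta)$,*
$$e^*(R;\mathcal K^{\mathcal U})^2\ge\frac{c}{\beta^3}\cdot\frac{\Psi}{\log N}.$$

*(ii) Over $\mathcal E(s,D,\beta)$, for every $M\ge2$ there is a set $\mathcal S$ with $|\mathcal S|\le M$ and*
$$e^*(R;\mathcal S)^2\ge\frac c{\beta^3}\Big(\frac M{NR}\wedge\frac\Psi{\log N}\Big).$$

*Both bounds hold with i.i.d. Gaussian noise, even if the optimal super arm is announced in advance.*

**The challenge of the proof.** Two fixed instances whose ATEs differ by $e$ can be told apart in about $1/(Ne^2)$ rounds, so a two-point argument is too weak. The network itself must be random. Comparing this mixture with an instance without spillovers also fails, because the *presence* of weak spillovers can be detected by pooling units. Finally, an adaptive policy may steer its exploration toward edges that it has partly found.

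**The sketch of the proof.** Treatment is costly, and interactions of size $\epsilon$ with random signs are planted on random $\beta$-tuples of units. Locating a tuple requires treating all of its members about $\epsilon^{-2}$ times. The budget allows this for a fraction $p\approx R\epsilon^2$ of the units, and such a set contains about $Np^\beta$ planted tuples. We remove one tuple at a time and bound the information about its sign with a stopped likelihood ratio. When $Np^\beta$ is small, all the signs together leak only a small constant amount of information about which way the ATE points. Appendix A gives the proof.

The bound is attained.

**Theorem 2 (Pareto frontier).** *Assume Condition 1 and fix $K,s,D,d$.*

*(i) Over either $\mathcal E(s,D,\beta)$ or $\mathcal E_{\rm graph}(d,\beta)$, for all $R\ge4R_T^*$,*
$$e^*(R;\mathcal K^{\mathcal U})^2=\tilde\Theta\Big(\frac1T+\frac1{N^{1/\beta}R}\Big).$$

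*(ii) Over $\mathcal E(s,D,\beta)$, for all $2\le M\le T$ and $R\ge120\sqrt{MT}$,*
$$\max_{|\mathcal S|\le M}e^*(R;\mathcal S)^2=\tilde\Theta\Big(\frac M{NR}\wedge\Big[\frac1T+\frac1{N^{1/\beta}R}\Big]\Big).$$

In part (i), the frontier is the hyperbola $e\sqrt R\approx N^{-1/(2\beta)}$ up to $R=T/N^{1/\beta}$. Beyond that point, more regret does not improve the rate. Comparison with (1) shows that not knowing the network multiplies the squared error by $\tilde\Omega(N^{1-1/\beta})$, however long the experiment runs.

In part (ii), the rate $M/(NR)$ of Zhang and Wang remains optimal on sparse networks up to $M\approx N^{1-1/\beta}+NR/T$. Beyond that point, further super arms cost only logarithmic factors.

## 5 Algorithm

The algorithm `NEST` (nested subsets with telescoping) takes a base policy $\pi^0$ that plays in $\mathcal S$ and an exploration budget $R_1>0$. The base policy supplies a good super arm $B$. The algorithm then randomizes nested sets of units while holding the others at $B$. Each level halves the set and triples the number of rounds. Early levels find the large effects everywhere. Later levels measure what was missed, which is small enough for a small sample of units to suffice.

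Set
$$L=\Big\lfloor\frac1\beta\log_2\frac ND\Big\rfloor,\qquad n=\frac T3\wedge\frac{2^LR_1}{3s},\qquad n_\ell=\lfloor3^{\ell-L}n\rfloor,$$
$$\iota=\log\big(4(L+1)NT(NK)^\beta\big),\qquad\lambda_\ell=\sqrt{40\iota/(n_\ell+1)}.$$
Then $\sum_{\ell=0}^Ln_\ell\le\lfloor T/2\rfloor$. Identify $\mathcal K$ with $\mathbb Z_K$ and let $\omega$ be a primitive $K$-th root of unity. For $u\in\mathbb Z_K^N$, put $\chi_u(A)=\omega^{\langle u,A-B\rangle}$.

> **Algorithm 1: `NEST`**
>
> 1. Run $\pi^0$ for $\lceil T/2\rceil$ rounds. Let $B=(b_j)$ be the super arm of a uniformly chosen one of these rounds. Set $J_0=\mathcal U$.
> 2. For $\ell=0,\dots,L$:
>    - For $n_\ell$ rounds, give independent uniform arms to the units of $J_\ell$, and give $b_j$ to each other unit $j$.
>    - For each unit $i$ and each $u\ne0$ supported on at most $\beta$ units of $J_\ell$, average $r_{i,t}\overline{\chi_u(A_t)}$ over these rounds. Let $\hat c^{(\ell)}_{i,u}$ be this average if its modulus exceeds $\lambda_\ell$. In all other cases, including $n_\ell=0$, set $\hat c^{(\ell)}_{i,u}=0$.
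>    - Form $J_{\ell+1}$ by keeping each unit of $J_\ell$ independently with probability $1/2$.
> 3. Play $B$ in the remaining rounds.

**The estimator.** For a super arm $A=(a_j)$ and $w\in\mathbb R^N$, define
$$\Phi_u(w)=\prod_{j\in\operatorname{supp}u}\Big(1+w_j\big(\omega^{u_j(a_j-b_j)}-1\big)\Big)-1,\qquad\hat F_\ell(w)=\frac1N\sum_i\sum_{u\neq0}\hat c^{(\ell)}_{i,u}\Phi_u(w).$$
Let $w^{(\ell)}=2^\ell\mathbf 1_{J_\ell}$ be the inverse inclusion weights, and set
$$\hat G(A)=\hat F_0(w^{(0)})+\sum_{\ell=1}^L\big(\hat F_\ell(w^{(\ell)})-\hat F_{\ell-1}(w^{(\ell)})\big).$$
The estimate $\hat\Delta(A,A')$ is the real part of $\hat G(A)-\hat G(A')$, clipped to $[-1,1]$. For fixed $\beta$, the design and each estimate take polynomial time, apart from running $\pi^0$.

**Theorem 3 (ATE estimation upper bound).** *For every $\nu\in\mathcal E(s,D,\beta)$, every base policy and all $A,A'\in\mathcal K^{\mathcal U}$,*
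$$\mathbb E\big(\hat\Delta(A,A')-\Delta(A,A')\big)^2\le C(3sK)^{2\beta}\,\iota\,\Big(\frac1T+\frac s{R_1}\Big(\frac DN\Big)^{1/\beta}\Big).$$

**Theorem 4 (Regret upper bound).** *For every $\nu\in\mathcal E(s,D,\beta)$, the regret of `NEST` is at most $2\mathcal R_\nu(T,\pi^0)+R_1$.*

Theorem 4 holds instance by instance, so any guarantee for the base policy carries over.

**Corollary 5 (No trade-off on large networks).** *Fix $K,s,D$, let $\mathcal S=\mathcal K^{\mathcal U}$, and suppose $N\ge T^{\beta/2}\vee2\beta$. With a suitable base policy, `NEST` has worst-case regret at most $4R_T^*$ and error $\tilde O(T^{-1/2})$. Every design, whatever its regret, has worst-case error $\tilde\Omega(T^{-1/2})$.*

**Comparison with the baseline algorithms.** Consider a design that explores $\mathcal K^{\mathcal U}$ uniformly for $T_1$ rounds and estimates the ATEs from those rounds. This is the pattern of `UCB-TSN` (Zhang and Wang, 2024) and of explore-then-commit (Agarwal et al., 2024). Its regret is $\Omega(T_1)$ on our hard instances. Theorem 1 with $T=R=T_1$ shows that its squared error is $\tilde\Omega(1/T_1)$ for any estimator. Such a design has $e^2=\tilde\Omega(1/R)$, which misses the frontier by the factor $N^{1/\beta}\wedge(T/R)$.

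## 6 Extension to adversarial setting

Zhang and Wang (2024) also allow a shock common to all units:
$$r_{i,t}=Y_i(A_t)+f_t+\eta_{i,t}.$$
We let an adversary choose $f_t\in[-1,1]$ from the past, before $A_t$ is drawn. We also drop independence across units. We assume only that each $\eta_{i,t}$ is centered and 1-sub-Gaussian given the past and $A_t$. In this model the dependence on $D$ can be determined as well.

**Theorem 6 (Frontier in the adversarial setting).** *Theorems 3 and 4 hold unchanged in this model. Fix $K$ and $s$, assume Condition 1, and let $4\le D\le N/\beta$. For every $R$ at least four times the minimax regret of the model,*
$$e^*(R;\mathcal K^{\mathcal U})^2=\tilde\Theta\Big(\frac1T+\frac1R\Big(\frac DN\Big)^{1/\beta}\Big),$$
*with constants independent of $D$.*

## 7 Conclusion and future work

On an unknown sparse network, concentrating exploration on few units reduces the regret cost of estimation by a factor of $N^{1/\beta}$. Up to logarithms, no adaptive design does better.

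Several questions remain. (i) Our bounds on the squared error differ by a factor of order $\log N\cdot\log(NT)$, and by constants depending on $K,s,D$. (ii) The frontier in Theorem 2(i) starts at $4R_T^*$, and we locate $R_T^*$ only as in (2). (iii) Theorem 1(ii) is proved for bounded average overlap, and we have not extended it to bounded maximum degree. (iv) Fully adversarial potential outcomes would require a baseline $B$ that changes over time.

## Appendix A: Proof of Theorem 1

For laws $P^\pm$ with densities $p^\pm$, write $H^2(P^+,P^-)=\int(\sqrt{p^+}-\sqrt{p^-})^2$. We use the elementary inequalities
$$H^2\le2\,\mathrm{TV},\qquad H^2\le\int\frac{(p^+-p^-)^2}{p^++p^-}\le2H^2.\tag{3}$$
If a uniform sign selects one of $P^\pm$, its mutual information with the sample is at most $H^2(P^+,P^-)$. This follows from (3) by applying $\mathrm{KL}\le\chi^2$ to each of $P^\pm$ against their average.

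### A.1 Hard instances

Let $\delta=10^{-7}$. Let $m\ge2$ be the power of two with $\beta m\le N<2\beta m$, and fix disjoint layers $V_1,\dots,V_\beta\subseteq\mathcal U$ of size $m$. A *tuple* is an element $\tau\in V_1\times\dots\times V_\beta$, and its *center* is $\tau(\beta)$.

Call unit $j$ *treated* if $a_j\ne0$, and let $x_j(A)$ be the indicator of this. Put $|A|=\sum_jx_j(A)$ and $v_\tau(A)=\prod_{r\le\beta}x_{\tau(r)}(A)$.

A *configuration* is a family $(\tau_k,\xi_k)$ of tuples with distinct centers and signs $\xi_k\in\{-1,0,1\}$. For $\epsilon\le1/8$, it defines the instance with standard Gaussian noise and
$$Y_i(A)=\frac12-\frac14x_i(A)+\epsilon\sum_{k:\,\tau_k(\beta)=i}\xi_kv_{\tau_k}(A).$$
These outcomes lie in $[0,1]$ and depend on at most $\beta$ treatments each. Moreover,
$$\Delta(A,\mathbf 0)=-\frac{|A|}{4N}+\frac{\epsilon m}NW(A),\qquad W(A)=\frac1m\sum_k\xi_kv_{\tau_k}(A)\in[-1,1].\tag{4}$$
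The centers are distinct, so $m|W(A)|\le|A|$ and $\Delta(A,\mathbf 0)\le-|A|/(8N)$. Thus $\mathbf 0$ is always optimal. Our target sets will contain $\mathbf 0$.

Fix an estimator and a policy $\pi$ with regret at most $R$ on $\mathcal E_0$. On every configuration in $\mathcal E_0$, we have $\mathbb E\sum_t|A_t|\le8NR$. Set
$$\bar n=\frac{8NR}{\delta m},\qquad n_\star=T\wedge\big\lfloor2\bar n(m/\delta)^{1/\beta}\big\rfloor,\qquad q=\log\frac m\delta,\qquad h=\epsilon^2n_\star.$$
We always choose $\epsilon$ so that $h\le\delta/q$, which implies $\epsilon\le1/8$. Since $\bar n\le16\beta R/\delta$,
$$\frac\delta{qn_\star}\ge\frac{c\,\Psi}{\beta\log N}.\tag{5}$$

The *capped policy* follows $\pi$ until $\sum_t|A_t|$ would exceed $m\bar n$, and plays $\mathbf 0$ from that round on. On configurations in $\mathcal E_0$, it differs from $\pi$ with probability at most $\delta$, by Markov's inequality. All histories below come from the capped policy.

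Call a unit *heavy* if it is treated more than $n_\star$ times. If $n_\star=T$, no unit is heavy. Otherwise the cap limits their number. In both cases, on every history,
$$\#\{\text{heavy units}\}\le\tfrac m2\,(\delta/m)^{1/\beta}.\tag{6}$$

**Lemma 7.** *Draw a uniform sign $\sigma$, then a configuration and a super arm $A\in\mathcal S$, and then a history from that configuration. Suppose that:*

- *$\mathbb E[\sigma W(A)]\ge1/64$;*
- *the configuration lies in $\mathcal E_0$ with probability at least $1-1/256$;*
- *the laws of $(\mathcal H_T,A)$ given $\sigma=1$ and given $\sigma=-1$ are within $10\sqrt\delta$ in total variation.*

*Then $\sup_{\nu\in\mathcal E_0}e_\nu\ge\epsilon/(512\beta)$ under $\pi$.*

*Proof.* Substitute $\hat\Delta(A,\mathbf 0)$ into (4), solve for $W$, and clip to $[-1,1]$. Call the result $\hat W$, setting $\hat W=0$ if the cap was reached. It is a function of $(\mathcal H_T,A)$, so $\mathbb E[\sigma\hat W]\le10\sqrt\delta$. Hence
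$$\mathbb E|\hat W-W|\ge\mathbb E[\sigma(W-\hat W)]\ge1/64-10\sqrt\delta.$$
Discard the event that the configuration is outside $\mathcal E_0$ or the cap is reached. This removes at most $2(1/256+\delta)$ from the expectation and leaves at least $1/256$. Given the configuration, $A$ is independent of the history. So (4) gives $\sup_\nu e_\nu\ge\epsilon m/(256N)$. ∎

### A.2 One hidden tuple

Fix a *background* configuration. Let $Q$ be the law of the history under it, and let $z_{i,t}$ be the reward minus its background mean. For a tuple $\tau$ whose center is unused, let $P_\tau^\pm$ be the law after adding $(\tau,\pm1)$.

Put $n_\tau=\sum_tv_\tau(A_t)$. The event $n_\tau>n_\star$ forces every member of $\tau$ to be heavy. Let $\mathcal T_\tau$ consist of the first $\tilde n_\tau=n_\tau\wedge n_\star$ rounds with $v_\tau(A_t)=1$. Define the stopped likelihood ratios
$$\Lambda_\tau^\pm=\exp\sum_{t\in\mathcal T_\tau}\Big(\pm\epsilon z_{\tau(\beta),t}-\frac{\epsilon^2}2\Big),\qquad\psi_\tau=\Lambda_\tau^+-\Lambda_\tau^-.$$

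**Lemma 8.**

*(a) Let $\mathcal C$ be a set of such tuples, let $\phi:\mathcal C\to\{\pm1\}$, and put $P^\pm=\operatorname{avg}_{\tau\in\mathcal C}P_\tau^{\pm\phi(\tau)}$. Then*
$$H^2(P^+,P^-)\le6\operatorname{avg}_\tau\mathbb E_Q\big[(\Lambda_\tau^++\Lambda_\tau^-)\mathbf 1\{n_\tau>n_\star\}\big]+3\,\mathbb E_Q\big(\operatorname{avg}_\tau\phi(\tau)\psi_\tau\big)^2.\tag{7}$$

*(b) If $\tau$ and $\tau'$ have different centers, then $\mathbb E_Q[\psi_\tau\psi_{\tau'}]=0$. Also,*
$$\mathbb E_Q\psi_\tau^2\le2\epsilon^2\sum_\pm\mathbb E_Q\big[(\Lambda_\tau^\pm)^2\tilde n_\tau\big]\le8h.$$

*(c) Let the background and $\tau$ be random, and given both, draw the history from the background law. For $a\in\{1,2\}$ and any random variable $\varphi\in[0,1]$,*
$$\mathbb E\big[(\Lambda_\tau^\pm)^a\varphi\big]\le3\,\big(\mathbb E\varphi\vee(\delta/m)\big).$$

*Proof.* Whether $t\in\mathcal T_\tau$ is decided before the noise of round $t$ is drawn. So for each $p\ge1$, the variable $(\Lambda_\tau^\pm)^p\exp(-p(p-1)\epsilon^2\tilde n_\tau/2)$ is the final value of an exponential martingale and has $Q$-mean one. In particular,
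$$\mathbb E_Q(\Lambda_\tau^\pm)^p\le\exp(p(p-1)h/2).\tag{8}$$

(a) The probability densities $dP_\tau^\pm/dQ$ and $\Lambda_\tau^\pm$ agree on $\{n_\tau\le n_\star\}$. Their total variation distance is therefore at most $\mathbb E_Q[\Lambda_\tau^\pm\mathbf 1\{n_\tau>n_\star\}]$.

Let $\tilde P^\pm$ have $Q$-density $Z^\pm=\operatorname{avg}_\tau\Lambda_\tau^{\pm\phi(\tau)}$. The triangle inequality gives
$$H^2(P^+,P^-)\le3\sum_\pm H^2(P^\pm,\tilde P^\pm)+3H^2(\tilde P^+,\tilde P^-).$$
By (3) and convexity of total variation, the first part is at most the first term of (7). Since $\cosh\ge1$, we have $Z^++Z^-\ge2\exp(-h/2)\ge1$. So (3) bounds $H^2(\tilde P^+,\tilde P^-)$ by $\mathbb E_Q(Z^+-Z^-)^2$, which gives the second term.

(b) Different centers have independent noises. Thus each of the four products $\Lambda_\tau^\pm\Lambda_{\tau'}^\pm$ has mean one, which proves the first claim. The martingale identity with $p=2$ gives
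$$\mathbb E_Q(\Lambda_\tau^\pm-1)^2=\mathbb E_Q\big[(\Lambda_\tau^\pm)^2\big(1-\exp(-\epsilon^2\tilde n_\tau)\big)\big]\le\epsilon^2\mathbb E_Q\big[(\Lambda_\tau^\pm)^2\tilde n_\tau\big].$$
Now use $\psi_\tau^2\le2\sum_\pm(\Lambda_\tau^\pm-1)^2$ and (8).

(c) Let $\alpha=\mathbb E\varphi\vee(\delta/m)$, so that $\alpha^{-1/q}\le\exp(1)$. By Hölder's inequality and (8), the expectation is at most $\exp(2qh)\,\alpha^{1-1/q}\le\exp(1+2\delta)\,\alpha\le3\alpha$. ∎

### A.3 Proof of part (i)

Take $\epsilon^2=\delta/(qn_\star)$. Draw pairwise disjoint tuples $\tau_1,\dots,\tau_{m/2}$ uniformly, with independent uniform signs $\xi_k\in\{\pm1\}$, all independent of $\sigma$. Joining each center to the rest of its tuple gives disjoint stars of degree $\beta-1$. Take $\mathcal N_i=\tau_k$ when $i$ is the center of $\tau_k$, and $\mathcal N_i=\{i\}$ otherwise. Then at most $2N$ ordered pairs overlap. So the configuration lies in both classes.

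Let $A$ treat every unit outside $V_1$ and, within $V_1$, exactly the units $\tau_k(1)$ with $\xi_k=\sigma$. Treated units receive arm 1. Then $\mathbb E[\sigma W(A)]=1/4$.

Write $\mathbf j=(\tau_k(1))_k$. The signs are independent of each other and of the tuples, so the chain rule gives
$$I(\xi;\mathcal H_T,\mathbf j)=\sum_kI(\xi_k;\mathcal H_T,\mathbf j,\xi_{<k})\le\sum_kI\big(\xi_k;\mathcal H_T\mid\tau_k(1),\tau_{-k},\xi_{-k}\big).$$
Fix $k$ and use $(\tau_{-k},\xi_{-k})$ as the background. Given the background, the members of $\tau_k$ are independent and uniform among the $m/2+1$ unused units of each layer. The $k$-th term is at most the expectation of (7), where $\phi\equiv1$ and $\mathcal C$ consists of the available tuples with the given first member.

For the first term of (7), note that a history drawn from $Q$ is independent of $\tau_k$, given the background. By (6), all members of $\tau_k$ are heavy with probability at most $\delta/m$. Lemma 8(c) then bounds the expectation of this term by $36\delta/m$.

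For the second term, two independent uniform elements of $\mathcal C$ share a center with probability at most $2/m$. Lemma 8(b) and Cauchy–Schwarz bound this term by $48h/m$.

Summing over $k$ gives $I(\xi;\mathcal H_T,\mathbf j)\le42\delta$. Apply Pinsker's inequality. For either value of $\sigma$, the law of $(\mathcal H_T,\mathbf j,\sigma\xi)$ is within $\sqrt{21\delta}$ of the law in which the last component is independent and uniform. Since $A$ is a function of $(\mathbf j,\sigma\xi)$ and $2\sqrt{21}<10$, Lemma 7 applies. With (5), this proves part (i). ∎

### A.4 Proof of part (ii)

Let $M'=(M-1)\wedge m$. Choose distinct Walsh functions $\phi_1,\dots,\phi_{M'}:V_1\to\{\pm1\}$. They are orthonormal under the uniform law, and each equals $1$ on at least half of $V_1$. Let $A^\theta$ give arm 0 to the units $j\in V_1$ with $\phi_\theta(j)=-1$, and arm 1 to all other units. Set
$$\mathcal S=\{\mathbf 0,A^1,\dots,A^{M'}\},\qquad\epsilon^2=\frac\delta{qn_\star}\wedge\frac{\delta M'}{m\bar n}.$$

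*The priors.* Under $\mathbb P_0$, each $i\in V_\beta$ independently draws a uniform tuple $\tau_i$ with center $i$. It also draws an independent sign $\xi_i$, which equals each of $\pm1$ with probability $1/32$ and is otherwise zero. Put $\zeta_{i,\theta}=\xi_i\phi_\theta(\tau_i(1))$. Let $\mathbb P_{\theta,\sigma}$ have density $\prod_i(1+\sigma\zeta_{i,\theta}/2)$ with respect to $\mathbb P_0$.

Draw $\theta$ uniformly and independently of $\sigma$, draw the configuration from $\mathbb P_{\theta,\sigma}$, and let $A=A^\theta$. Since $\mathbb E_{\theta,\sigma}[\xi_i\mid\tau_i]=\sigma\phi_\theta(\tau_i(1))/32$, we have $\mathbb E[\sigma W(A)]\ge1/64$.

*Membership in the class.* Take $\mathcal N_i=\tau_i$ for centers with $\xi_i\ne0$, and $\mathcal N_i=\{i\}$ for all other units. The overlapping ordered pairs consist of $N$ diagonal pairs, at most $2N$ pairs formed by a center and another member of its tuple, and some number $X$ of pairs of centers. The tilt leaves the law of $(\tau_i,|\xi_i|)_i$ unchanged, so
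$$\mathbb EX\le m^2\cdot16^{-2}\cdot(\beta-1)/m\le N/256.$$
With probability at least $1-1/256$, at most $4N$ pairs overlap.

*Indistinguishability.* The pair $(\tau_i,\xi_i)$ enters the likelihood only through the rewards of unit $i$, and the policy's factors do not depend on the configuration. So under $\mathbb P_0$ these pairs remain independent given $\mathcal H_T$. The likelihood ratio of the history is therefore
$$\prod_i(1+\sigma g_{i,\theta}/2),\qquad g_{i,\theta}=\mathbb E_0[\zeta_{i,\theta}\mid\mathcal H_T].$$
We have $\mathbb E_0g_{i,\theta}=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. Hence the laws of the history satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\theta,\sigma})\le\frac14\sum_i\mathbb E_0g_{i,\theta}^2.\tag{9}$$

Fix $i$ and use all the other pairs as the background. Given the background, the laws $P^\pm$ of the history conditional on $\zeta_{i,\theta}=\pm1$ are those of Lemma 8(a). Here $\mathcal C$ is the set of tuples with center $i$, and $\phi(\tau)=\phi_\theta(\tau(1))$. By Bayes' rule, $g_{i,\theta}=(p^+-p^-)/(32\bar p)$, where $\bar p\ge(p^++p^-)/32$ is the density of the history given the background. Thus (3) gives
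$$\mathbb E_0[g_{i,\theta}^2\mid\text{background}]\le H^2(P^+,P^-)/16.\tag{10}$$

We now average (7) over $\theta$, $i$ and the background. The background law, averaged over backgrounds, is $\mathbb P_0(\cdot\mid\xi_i=0)\le\frac{16}{15}\mathbb P_0$. Also, $\tau$ is uniform over all tuples once $i$ is uniform. By (6), the event $n_\tau>n_\star$ has probability at most $\frac{16}{15}2^{-\beta}\delta/m\le\delta/m$. So the first term of (7) averages to at most $36\delta/m$, by Lemma 8(c).

For the second term, Bessel's inequality gives, on every history,
$$\operatorname{avg}_\theta\big(\operatorname{avg}_\tau\phi_\theta(\tau(1))\psi_\tau\big)^2\le\frac1{M'}\operatorname{avg}_\tau\psi_\tau^2.$$
The cap gives $\operatorname{avg}_\tau n_\tau\le\bar n$, because $\tau(1)$ is uniform on $V_1$. Apply Lemma 8(b), and then Lemma 8(c) with $\varphi=\tilde n_\tau/n_\star$. The second term averages to at most
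$$\frac{36\epsilon^2}{M'}\Big(\bar n+\frac{n_\star\delta}m\Big)\le\frac{72\delta}m.$$

By (9) and (10), $\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta,\sigma})\le108\delta/64\le2\delta$. By Pinsker's inequality, the two laws of $(\mathcal H_T,\theta)$ are within $2\sqrt\delta$. Lemma 7 gives $\sup_\nu e_\nu\ge\epsilon/(512\beta)$.

It remains to bound $\epsilon^2$. Its first candidate is handled by (5), and the second equals $\delta^2M'/(8NR)$. If $M'=M-1$, this is at least $cM/(NR)$. If $M'=m$, it is at least $c/(\beta R)$, and $\Psi\le2/R$. ∎

## Appendix B: Proof of Theorem 2

The lower bounds are Theorem 1.

(i) Since $R\ge4R_T^*$, some policy $\pi^0$ has worst-case regret at most $R/3$. Run `NEST` with this policy and $R_1=R/3$. Theorem 4 bounds the regret by $R$, and Theorem 3 gives $e^2=\tilde O(\Psi)$.

(ii) On a 1-sub-Gaussian bandit with at most $M$ arms and gaps at most one, the MOSS policy has regret at most $39\sqrt{MT}+M$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Let $\pi^0$ be MOSS on $\mathcal S$, fed with the average reward. Its regret is at most $40\sqrt{MT}\le R/3$, so `NEST` again gives $e^2=\tilde O(\Psi)$.

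Alternatively, replace step 2 by $\lfloor R/(3M)\rfloor$ plays of each element of $\mathcal S$ and use sample means, as Zhang and Wang (2024) do. The regret is at most $R$, and the mean squared error is at most $2/(N\lfloor R/(3M)\rfloor)=O(M/(NR))$. Use the better of the two designs. ∎

## Appendix C: Proofs of the results in Section 5

We prove Theorems 3 and 4 in the more general noise model of Section 6.

### C.1 Proof of Theorem 3

*Step 1: the coefficients.* Let $A^J$ agree with $A$ on $J$ and with $B$ elsewhere. Expand
$$Y_i(A^{J_\ell})=\sum_uc^{(\ell)}_{i,u}\chi_u(A).$$
The coefficient $c^{(\ell)}_{i,u}$ vanishes unless $u$ is supported on at most $\beta$ units of $\mathcal N_i\cap J_\ell$.

Consider a round of level $\ell$ and a nonzero $u$ supported in $J_\ell$. Given the past, $r_{i,t}\overline{\chi_u(A_t)}$ has mean $c^{(\ell)}_{i,u}$. The shock contributes nothing because $\chi_u(A_t)$ has mean zero. The centered real and imaginary parts are conditionally sub-Gaussian with variance proxy $5$: the bound $|Y_i+f_t|\le2$ contributes $4$, and the noise contributes $1$.

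So if $n_\ell\ge1$, the empirical average is farther than $\lambda_\ell$ from its mean with probability at most $4\exp(-n_\ell\lambda_\ell^2/20)\le4\exp(-\iota)$. Let $\mathcal G_\ell$ be the event that no average at level $\ell$ deviates by more than $\lambda_\ell$. There are at most $(L+1)N(NK)^\beta$ averages in all, so $\mathbb P(\bigcap_\ell\mathcal G_\ell)\ge1-1/T$. On $\mathcal G_\ell$, thresholding gives
$$\big|\hat c^{(\ell)}_{i,u}-c^{(\ell)}_{i,u}\big|\le2\lambda_\ell\,\mathbf 1\{c^{(\ell)}_{i,u}\ne0\}\qquad(u\ne0).\tag{11}$$
If $n_\ell=0$, then (11) always holds, since $|c^{(\ell)}_{i,u}|\le1\le\lambda_\ell$.

*Step 2: telescoping.* Fix $A$, and define $F_\ell$ like $\hat F_\ell$ but with the true coefficients. It is multilinear in $w$. Since $\Phi_u(\mathbf 1_V)=\chi_u(A^V)-1$,
$$F_\ell(\mathbf 1_V)=\bar Y(A^{V\cap J_\ell})-\bar Y(B)\qquad(V\subseteq\mathcal U).$$
Thus $F_0(w^{(0)})=\Delta(A,B)$. Also, $F_\ell$ and $F_{\ell-1}$ agree at $\mathbf 1_V$ for all $V\subseteq J_\ell$. By multilinearity they agree at every vector supported on $J_\ell$, including $w^{(\ell)}$. With $\rho_\ell=\hat F_\ell-F_\ell$, we obtain
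$$\hat G(A)-\Delta(A,B)=\sum_{\ell<L}X_\ell+\rho_L(w^{(L)}),\qquad X_\ell=\rho_\ell(w^{(\ell)})-\rho_\ell(w^{(\ell+1)}).\tag{12}$$
From now on replace $\rho_\ell$ by $\rho_\ell\mathbf 1_{\mathcal G_\ell}$. Identity (12) still holds on $\bigcap_\ell\mathcal G_\ell$.

*Step 3: the variance.* Write $w_U=\prod_{j\in U}w_j$. Expanding $\Phi_u$ and using (11),
$$\rho_\ell(w)=\frac1N\sum_i\sum_{U\ne\emptyset}\rho_{\ell,i,U}\,w_U,\qquad|\rho_{\ell,i,U}|\le2\lambda_\ell\gamma_{i,U},$$
where
$$\gamma_{i,U}=2^{|U|}\,\#\{u:U\subseteq\operatorname{supp}u\subseteq\mathcal N_i,\ |\operatorname{supp}u|\le\beta\}.$$
These numbers are deterministic, and $\sum_{U\neq\emptyset}\gamma_{i,U}\le\Gamma:=(3sK)^\beta$.

Let $\mathcal F_\ell$ contain everything up to the end of level $\ell$, before $J_{\ell+1}$ is drawn. The polynomial $\rho_\ell$ is $\mathcal F_\ell$-measurable. The halving rule gives
$$\mathbb E\big[w_U^{(\ell+1)}\mid\mathcal F_\ell\big]=w_U^{(\ell)},\qquad\mathbb E\big[w_U^{(\ell)}w_{U'}^{(\ell)}\big]=2^{\ell|U\cap U'|},$$
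$$\operatorname{Cov}\big(w_U^{(\ell+1)},w_{U'}^{(\ell+1)}\mid\mathcal F_\ell\big)=w_U^{(\ell)}w_{U'}^{(\ell)}\big(2^{|U\cap U'|}-1\big).$$
So the $X_\ell$ are martingale differences. Only the at most $DN$ overlapping pairs $(i,i')$ contribute to their variances. Using $2^{L\beta}\le N/D$, $n_\ell+1\ge3^{\ell-L}n$ and $\beta\ge2$,
$$\mathbb E|X_\ell|^2\le4\lambda_\ell^2\Gamma^2\frac DN2^{(\ell+1)\beta}\le\frac{160\Gamma^2\iota}n\,3^{L-\ell}\,4^{-(L-\ell-1)}.$$
These bounds sum to at most $1920\Gamma^2\iota/n$. For the last term of (12), the pairs that do not overlap also contribute:
$$\mathbb E|\rho_L(w^{(L)})|^2\le4\lambda_L^2\Gamma^2\Big(1+\frac DN2^{L\beta}\Big)\le\frac{320\Gamma^2\iota}n.$$
The right side of (12) therefore has second moment at most $4480\Gamma^2\iota/n$.

Apply this to $A$ and to $A'$. Taking real parts and clipping do not increase the error, and the clipped error never exceeds $2$. Hence
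$$\mathbb E(\hat\Delta-\Delta)^2\le\frac{17920\,\Gamma^2\iota}n+\frac4T.$$
Finally, $2^L\ge\frac12(N/D)^{1/\beta}$ gives $1/n\le3/T+6s(D/N)^{1/\beta}/R_1$. ∎

### C.2 Proof of Theorem 4

Let $T_0=\lceil T/2\rceil$. The expected gap of $B$ is $\mathcal R_\nu(T_0,\pi^0)/T_0$. If $B$ were played in every later round, the total regret would be at most $2\mathcal R_\nu(T_0,\pi^0)\le2\mathcal R_\nu(T,\pi^0)$.

At level $\ell$, the outcome of unit $i$ differs from $Y_i(B)$ only if $\mathcal N_i$ meets $J_\ell$. This has probability at most $s2^{-\ell}$. The additional regret is therefore at most
$$\sum_\ell n_\ell s2^{-\ell}\le sn2^{-L}\sum_{k\ge0}(2/3)^k=3sn2^{-L}\le R_1.\qquad∎$$

### C.3 Proofs of (2) and Corollary 5

For the lower bound in (2), give each unit its own two-armed Gaussian bandit, without interference. Let the gap be $c/\sqrt T$ and choose the better arm uniformly, independently across units. For any one unit, the other units' data are only independent randomization. The usual two-point argument gives each unit Bayes regret $\Omega(\sqrt T)$.

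For the upper bound, use explore-then-commit. Run level 0 with $B=\mathbf 0$ and $n_0=\lceil T^{2/3}\rceil$. Then play the super arm $A$ that maximizes $\operatorname{Re}\hat F_0(\mathbf 1)$. On $\mathcal G_0$, the bound $|\hat F_0(\mathbf 1)-\Delta(A,\mathbf 0)|\le2\lambda_0\Gamma$ holds for all $A$ at once. The regret is at most $n_0+4\lambda_0\Gamma T+1=\tilde O(T^{2/3})$.

For Corollary 5, take $\pi^0$ with worst-case regret at most $\frac32R_T^*$, and take $R_1=R_T^*$. Theorem 4 bounds the regret by $4R_T^*$. By (2), $N^{1/\beta}R_1\ge cT$, so Theorem 3 gives $e^2=\tilde O(1/T)$. Every policy has regret at most $T$, so the lower bound is Theorem 1(i) with $R=T$. ∎

## Appendix D: Proof of Theorem 6

Appendix C proves Theorems 3 and 4 in this model, and the upper bound follows as in Appendix B.

For the lower bound, take $f_t=0$, $g=\lfloor D/4\rfloor$ and $N'=\lfloor N/g\rfloor$. Then $2\beta\le N'\le8N/D$. Start from any instance of $\mathcal E(s,4,\beta)$ on $N'$ units, and let its treatments be those of the first $N'$ units of $\mathcal U$. Give each of its $N'$ reward sequences, noise included, to $g$ units of $\mathcal U$. The leftover units have zero rewards and empty neighborhoods.

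At most $4N'g^2\le DN$ ordered pairs overlap, so the new instance lies in the model. Its gaps and ATEs are those of the original instance multiplied by $gN'/N\in[1/2,1]$. A design with regret $R$ and error $e$ on $N$ units thus yields a design on $N'$ units with regret at most $2R\wedge T$ and error at most $2e$. Theorem 1(i), applied with $N'$, gives
$$e^2\ge\frac c{\beta^3\log N}\Big(\frac1T+\frac1R\Big(\frac DN\Big)^{1/\beta}\Big).\qquad∎$$
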